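\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bu}{\bm{u}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{Finite Element Approximation up to the Critical Mass\\ for Elliptic Optimal Control with Exponential Nonlinearity and Discrete Measures:\\ A Logarithmic Barrier and Its Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove finite element error estimates for the box-constrained optimal control of $-\Delta y+e^y-1=f_0+\sum_i u_i\delta_{x_i}$ in the whole range $u_i\le4\pi$ in which the equation is solvable. The domain is a convex polygon, the data lie in $L^p$ with $p>2$, the meshes are quasi-uniform, and the finitely or countably many sources are isolated and stay away from the boundary. For Lagrange elements of any fixed degree, the $L^1$-error of the state is $O(h^{2-m/2\pi})$ if the largest mass $m$ lies in $(4\pi/p,4\pi)$, and $O(|\ln h|^{-2})$ if $m=4\pi$. For masses close or equal to $4\pi$, a matching lower bound holds on any given open subset of the domain. For a uniformly convex family of control problems, the worst error in the optimal control is exactly of order $|\ln h|^{-1}$. We then subtract truncated logarithms and add $O(h^{-1}\ln^2h)$ radial functions, independent of the control, to the linear elements. With exact integration, this method approximates the state in $L^2$ and the cost functional in the Lipschitz seminorm with order $h^2$, uniformly up to and including the critical mass. Error estimates for controls follow under quadratic growth; their order is $h^2$ for finitely many sources.
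\end{abstract}

\noindent\textbf{AMS classification.} 49M25, 65N15, 65N30, 35J61, 35J75

\section{Introduction}

We study the numerical approximation of the problem
\begin{equation}\label{P}\tag{P}
\min_{\bu\in U_{ad}}J(\bu):=\frac12\norm{S(\bu)-y_d}_{L^2(\Omega)}^2+\frac\nu2\sum_iu_i^2,
\qquad U_{ad}:=\{\bu\in\ell^1\mid\bm\alpha\le\bu\le\bm\beta\}.
\end{equation}
Here $\nu\ge0$, $\Omega\subset\R^2$ has boundary $\Gamma$, and $y=S(\bu)$ solves
\begin{equation}\label{state}
-\Delta y+e^y-1=f_0+\sum_iu_i\delta_{x_i}\quad\text{in }\Omega,\qquad y=0\quad\text{on }\Gamma.
\end{equation}
A very weak solution with $e^y\in L^1(\Omega)$ exists if and only if all $u_i\le4\pi$, and it is unique \cite{Vazquez,BMP}.

The threshold $4\pi$ occurs in applications. For hyperbolic metrics it is the value at which a conical point becomes a cusp \cite{KRS}. For the Poisson--Boltzmann equation around a line charge it marks the onset of counterion condensation \cite{TW,TT}.

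Optimal control of semilinear equations by measures was analyzed by Casas and Kunisch \cite{CK} for nonlinearities of polynomial growth. For such nonlinearities and finitely many point sources, Ot\'arola \cite{Otarola} proved that linear elements approximate optimal controls in the plane with order $h^2|\ln h|^3$. For \eqref{state}, Nhu \cite{Nhu} obtained first-order conditions with finitely many sources. Nhu, Son, Sang and Duy \cite{NSSD} introduced \eqref{P} and derived first- and second-order necessary conditions when $\beta_i<4\pi$ and a logarithmic summability condition holds. They named error estimates as a direction for further research.

The finite element results known to us do not cover \eqref{state}. For the linear equation, a point source limits the $L^2$-order to $h$ \cite{Scott}, but the loss is local; see Gao and Huang \cite{GH}. Estimates for monotone non-Lipschitz nonlinearities \cite{Nochetto,Vexler} concern bounded solutions. In the Poisson--Boltzmann model of Chen, Holst and Xu \cite{CHX}, the nonlinearity vanishes near the charges.

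\medskip
Our aim is to determine how fast the standard method converges and to recover the accuracy that it loses. We assume that $\Omega$ is a convex polygon, that $f_0,y_d\in L^p(\Omega)$ with $p>2$, and that the sources are isolated and stay away from $\Gamma$. Meshes are quasi-uniform and integrals are exact. We allow $\beta_i=4\pi$ and do not need the logarithmic summability condition of \cite{NSSD}. There are three main results.

First, let the largest mass be $4\pi(1-a)$, where $0\le a\le a_0<1-1/p$. Theorem~\ref{thm:standard} shows that Lagrange elements of any fixed degree satisfy, uniformly in $a$,
\begin{equation}\label{law}
\norm{S(\bu)-S_h(\bu)}_{L^1(\Omega)}\le C\,\frac{a^2}{\sinh^2(a|\ln h|)} .
\end{equation}
The right-hand side is of order $h^{2a}$ for fixed $a>0$ and of order $|\ln h|^{-2}$ for $a=0$. On any given open subset of $\Omega$, the reverse inequality holds for small $a$ and $h$. Thus, unlike in the linear case, the source pollutes the entire domain. For one source, the exponent $2a$ is also optimal for all masses in $(4\pi/p,4\pi)$ outside a discrete set (Proposition~\ref{prop:generic}).

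Second, we construct an enriched Galerkin method with $O(h^{-1}\ln^2h)$ additional unknowns. Its test space does not depend on $\bu$, and its state equation is still a strictly convex minimization problem. By Theorem~\ref{thm:enriched},
\[
\sup_{\bu\in U_{ad}}\norm{S(\bu)-S_h^*(\bu)}_{L^2(\Omega)}+\Lip_{U_{ad}}(J-J_h^*)\le Ch^2 ,
\]
with no logarithmic factor and with critical masses included.

Third, Theorem~\ref{thm:control} gives error estimates for minimizers with quadratic growth. Theorem~\ref{thm:example} exhibits a uniformly convex family of problems whose worst control error is exactly of order $|\ln h|^{-1}$ for the standard method, and at most $Ch^2$ for the enriched one.

The analysis compares both methods with the problem in which the sources are spread over circles of radius $e^{-T}$. Differentiating in $T$ gives two-sided bounds for the error of this regularization. A mesh of size $h$ reaches only $T=|\ln h|$. A one-dimensional geometric grid in the variable $\ln(1/|x-x_i|)$ reaches $T=h^{-2}$ at little cost.

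Some ingredients are classical. The radial profiles are the model conical metrics; see, e.g., \cite{KRS}. Inverse logarithmic corrections are known for thin charged cylinders \cite{TT} and degenerating hyperbolic surfaces \cite{OW}. Subtracting singularities and enriching by singular functions are standard ideas \cite{SF,CHX}, as is the transfer of linear maximum-norm estimates to monotone equations \cite{Nochetto,Vexler}.

\medskip
Section~\ref{sec:notation} fixes the setting and Section~\ref{sec:reg} treats the regularized sources. The two methods are analyzed in Sections~\ref{sec:standard} and~\ref{sec:enriched} and applied to \eqref{P} in Section~\ref{sec:control}. Two appendices collect elementary inequalities and linear finite element estimates.

\section{Notation and main assumptions}\label{sec:notation}

\paragraph{Notation.}
We write $\norm{\cdot}_q$ for the norm of $L^q(\Omega)$ and $(\cdot,\cdot)$ for the $L^2$-pairing. The symbol $\Lip_U$ denotes the Lipschitz constant on $U\subset\ell^1$, and $\partial_j:=\partial/\partial u_j$. We set $K:=(-\Delta)^{-1}$ and $L_W:=-\Delta+W$. All inverses are taken with zero boundary values.

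\paragraph{Assumptions.} The following are imposed throughout.
\begin{itemize}
\item[(A1)] $\Omega$ is a convex polygon. The finitely or countably many distinct points $x_i$ lie in a compact subset of $\Omega$, and none is an accumulation point of the others. Moreover, $f_0,y_d\in L^p(\Omega)$ with $2<p<\infty$.
\item[(A2)] $\bm\alpha,\bm\beta\in\ell^1$ and $\alpha_i\le\beta_i\le4\pi$ for all $i$.
\item[(A3)] The triangulations of $\Omega$ are conforming, shape regular and quasi-uniform, with mesh size $h$. All integrals are evaluated exactly.
\end{itemize}

Put $g:=f_0+1$, $p':=p/(p-1)$ and $\kappa:=2-2/p$. Fix any $a_0\in(0,1-1/p)$. For $0\le a\le a_0$ define the convex set
\[
U_a:=\{\bu\in\ell^1\mid\min\{\alpha_i,0\}\le u_i\le\max\{\beta_i,0\},\ u_i\le4\pi(1-a)\text{ for all }i\}.
\]
Then $U_{ad}\subset U_0$. For $a>0$ let
\[
\eta(a,t):=\frac{a^2}{\sinh^2(at)},\qquad\sigma(a,t):=a\coth(at),
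\]
and let $\eta(0,t):=t^{-2}$, $\sigma(0,t):=t^{-1}$. Their properties are listed in Lemma~\ref{lem:elementary}. Since $2a_0<\kappa$,
\begin{equation}\label{absorb}
Te^{-\kappa T}\le Ce^{-2a_0T}\le C\eta(a,T)\qquad(0\le a\le a_0,\ T\ge1).
\end{equation}

Choose a finite nonempty index set $I$ with
\begin{equation}\label{tail}
\sum_{j\notin I}(|\alpha_j|+|\beta_j|)\le\pi/p .
\end{equation}
Choose $\rho=e^{-t_0}$ with $t_0\ge3$ so that $\dist(x_j,\Gamma)>8\rho$ for all $j$, and $|x_i-x_j|>8\rho$ for $i\in I$, $j\ne i$. For $i\in I$, let $B_i$ be the disc with center $x_i$ and radius $\rho$, and let $sB_i$ be the concentric disc of radius $s\rho$. Put $B:=\bigcup_{i\in I}B_i$ and $\Omega_0:=\{x\in\Omega\mid\dist(x,\Gamma)>4\rho\}$.

Near $x_i$ we use polar coordinates $(r,\theta)$ and $t:=\ln(1/r)$, so that
\[
\Delta=r^{-2}(\partial_t^2+\partial_\theta^2),\qquad dx=r^2\,dt\,d\theta .
\]
The circular mean of $w$ is $\overline w(t)$, and primes denote $t$-derivatives. For $\bu\in U_0$ and $i\in I$ we set $a_i:=1-u_i/4\pi$, $\eta_i:=\eta(a_i,\cdot)$ and $\sigma_i:=\sigma(a_i,\cdot)$. The numbers $a_i$ are nonnegative and uniformly bounded.

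The constants $c,C>0$ may depend on $\Omega$, the points, $\bm\alpha,\bm\beta,p,a_0$, bounds for $\norm{f_0}_p$ and $\norm{y_d}_p$, the mesh constants and the polynomial degree. Unless stated otherwise, they do not depend on $\bu\in U_0$, $a$, $h$ or the parameter $T$ below. The same applies to the thresholds for small $h$ and large $T$. We write $A\asymp A'$ if $cA'\le A\le CA'$.

\section{Estimates for the equation with regularized point sources}\label{sec:reg}

Let $T$ be large and finite, and put $\tau:=\min\{t,T\}$. Let $D_j^T$ be the disc with center $x_j$ and radius $e^{-T}$, and let $\delta_j^T$ be the uniform probability measure on $\partial D_j^T$. With $G_j:=K\delta_{x_j}$, we have
\begin{equation}\label{GT}
G_j^T:=K\delta_j^T=G_j-\frac1{2\pi}\Big(\ln\frac1{|x-x_j|}-T\Big)^+ .
\end{equation}
Replacing $\delta_{x_j}$ by $\delta_j^T$ in \eqref{state} gives the standard monotone problem
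\begin{equation}\label{yT}
y^T=\sum_ju_jG_j^T+K(g-V),\qquad V:=e^{y^T}.
\end{equation}
Its unique solution lies in $H_0^1(\Omega)\cap C(\overline\Omega)$ and depends smoothly on $\bu$ and $f_0$, by the implicit function theorem. Let $J^T$ be the corresponding cost functional. Then
\begin{equation}\label{gradT}
z_j:=\partial_jy^T=L_V^{-1}\delta_j^T,\qquad
\partial_jJ^T=\langle\delta_j^T,\varphi\rangle+\nu u_j,\qquad\varphi:=L_V^{-1}(y^T-y_d).
\end{equation}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\rho/2]$ and $0$ on $[\rho,\infty)$. The truncated logarithms
\begin{equation}\label{Phi}
\Phi_j^T:=\frac{\chi(|x-x_j|)}{2\pi}\min\Big\{\ln\frac1{|x-x_j|},T\Big\}
\quad\text{satisfy}\quad-\Delta\Phi_j^T=\delta_j^T-g_j,
\end{equation}
where the functions $g_j$ are smooth, uniformly bounded and independent of $T$.

\subsection{The state and the linearized operator near a source}

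\begin{lemma}\label{lem:max}
Let $0\le W\in L^\infty(\Omega)$.
\begin{itemize}
\item[(i)] For a finite measure $\mu$, one has $|L_W^{-1}\mu|\le K|\mu|$ and $\norm{WL_W^{-1}\mu}_1\le|\mu|(\Omega)$.
\item[(ii)] If $\xi,d\in L^\infty(\Omega)$ and $\xi+K(W\xi)=d$, then $\xi=d-L_W^{-1}(Wd)$. Moreover, for $\psi\in L^2(\Omega)$,
\[
\norm\xi_\infty\le2\norm d_\infty,\qquad\norm{W\xi}_1\le2\norm{Wd}_1,\qquad(\xi,\psi)=(d,\psi-WL_W^{-1}\psi).
\]
\end{itemize}
\end{lemma}
\begin{proof}
By the maximum principle, $L_W^{-1}$ preserves positivity, is dominated by $K$, and satisfies $0\le L_W^{-1}W\le1$. These facts and symmetry give (i). They also give (ii), because $L_W(d-\xi)=Wd$.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $i\in I$, $0<\gamma\le1$, and let $P\in C^1[t_0,T]$ satisfy $P\ge1/T$ and $\int_{t_0}^TP\,dt\le C_0$. Assume that $0\le W\in L^\infty(\Omega)$ and that, in $B_i$,
\[
r^2W\le C_0t^{-2}\quad(t>t_0),\qquad r^2W\ge\gamma(2\eta_i+P')\quad(t_0<t<T).
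\]
Then $|L_W^{-1}\psi|\le C\norm\psi_2\,\sigma_i(\tau)^\gamma$ in $B_i$, where $C$ also depends on $C_0$.
\end{lemma}
\begin{proof}
The function $q_0:=\eta_i/\sigma_i=-\sigma_i'/\sigma_i$ satisfies $0<q_0\le1/t$ and $q_0^2-q_0'=2\eta_i$. Put
\[
q:=\gamma(q_0-P)^+,\qquad b:=\exp\Big(-\int_{t_0}^\tau q\Big).
\]
As $q(T)=0$, the function $b$ is $C^{1,1}$. For $t<T$ we have $b''/b=q^2-q'$. This is at most $\gamma(2\eta_i+P')$ where $q>0$, and vanishes almost everywhere where $q=0$. Hence $L_Wb\ge0$ in $B_i$. Since $\int_{t_0}^T|q-\gamma q_0|\le C_0$, we also have $b\asymp\sigma_i(\tau)^\gamma\ge1/t$.

Let $\norm\psi_2\le1$, $\phi:=L_W^{-1}\psi$ and $w:=K\psi-(K\psi)(x_i)$. Then $|\phi|\le C$, $|w|\le C_1r^{1/2}$ and $L_W(\phi-w)=-Ww$. Fix $t_*\ge t_0$ with $C_0t_*^{-2}\le1/8$. In the disc $\{t>t_*\}$,
\[
L_W(-r^{1/2})=\tfrac14r^{-3/2}-Wr^{1/2}\ge Wr^{1/2}.
\]
Comparison in this disc gives $|\phi-w|\le C_2b-C_1r^{1/2}$ for a large constant $C_2$, and so $|\phi|\le C_2b$. In the rest of $B_i$, the function $b$ is bounded below.
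\end{proof}

\begin{proposition}\label{prop:profile}
Let $\bu\in U_0$ and $i\in I$.
\begin{itemize}
\item[(i)] In $2B_i$,
\begin{equation}\label{Vprofile}
V\asymp e^{2\tau}\eta_i(\tau),\qquad r^2V\le C\tau^{-2}e^{-2(t-\tau)}\le Ct^{-2}.
\end{equation}
Outside $B$ one has $V\le C\min\{V_*,e^{T/(2p)}\}$ with a fixed $V_*\in L^{2p}(\Omega)$. Outside $\Omega_0$ one has $V\le C$. Moreover, $\norm{y^T}_p+\norm V_1+\norm\varphi_\infty\le C$.
\item[(ii)] $|L_V^{-1}\psi|\le C\norm\psi_2\,\sigma_i(\tau)$ in $B_i$ for all $\psi\in L^2(\Omega)$.
\item[(iii)] For every nonempty open $\omega\subset\Omega$ there is $c_\omega>0$ with $L_V^{-1}1_\omega\ge c_\omega\sigma_i(\tau)$ in $B_i$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) The function $Y_i:=2t+\ln(2\eta_i)$ satisfies $Y_i'=2-2\sigma_i$ and $Y_i''=2\eta_i$. Thus $\Delta Y_i=e^{Y_i}$ away from $x_i$. Set
\[
Z:=\sum_{i\in I}\chi(r/4)\,Y_i(\tau)+\sum_{j\notin I}u_j\Phi_j^T,\qquad
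V_*:=\prod_{j\notin I}\max\{1,|x-x_j|^{-1}\}^{(|\alpha_j|+|\beta_j|)/2\pi}.
\]
As in \cite{BM}, Jensen's inequality and \eqref{tail} give $V_*\in L^{2p}(\Omega)$. Outside $B$ we have $e^Z\le C\min\{V_*,e^{T/(2p)}\}$. A direct computation shows that
\[
-\Delta Z+e^Z-g-\sum_ju_j\delta_j^T=F+\sum_{i\in I}\mu_i,\qquad
\mu_i:=-4\pi(\sigma_i(T)-a_i)\delta_i^T+e^{Y_i(T)}1_{D_i^T},
\]
with $\norm F_p\le C$. Both parts of $\mu_i$ have mass at most $C/T$. Therefore $K|\mu_i|\le C\tau/T$ in $2B_i$, and $K|\mu_i|\le C/T$ elsewhere. With $W:=\int_0^1e^{Z+s(y^T-Z)}ds$, we have
\begin{equation}\label{Zdiff}
Z-y^T=L_W^{-1}\Big(F+\sum_{i\in I}\mu_i\Big).
\end{equation}
Lemma~\ref{lem:max}(i) gives $\norm{Z-y^T}_\infty\le C$, and (i) follows.

(ii) We now know that $W\asymp e^{Y_i(\tau)}$ in $B_i$. Lemma~\ref{lem:barrier} therefore applies to $W$ with $P=1/T$ and a fixed $\gamma>0$. By \eqref{Zdiff}, $|Z-y^T|\le C(\sigma_i^\gamma+t/T)$ for $t_0<t<T$. Lemma~\ref{lem:elementary} then gives
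\begin{equation}\label{Vsharp}
|r^2V-2\eta_i|\le C\Big(t^{-2-\gamma}+\frac1{tT}\Big)\le-P',\qquad
P(t):=C_1\Big(t^{-1-\gamma}+\frac1T\ln\frac{eT}t\Big),
\end{equation}
for a large constant $C_1$. Since $\int_{t_0}^TP\le C$, we can apply Lemma~\ref{lem:barrier} again, now to $V$ and with exponent $1$.

(iii) Define $b:=\exp(-\int_{t_0}^t(\eta_i/\sigma_i+P))$ for $t\le T$, and
\[
b:=b(T)\Big(1-\frac{1-e^{2(T-t)}}{2T}\Big)\quad\text{for }t>T.
\]
For $t<T$, \eqref{Vsharp} yields $b''/b\ge2\eta_i-P'\ge r^2V$. In $D_i^T$, \eqref{Vprofile} yields $\Delta b=2T^{-1}e^{2T}b(T)\ge Vb$ for large $T$. Also $b'(T+)=-b(T)/T\ge b'(T-)$. Thus $L_Vb\le0$ in $B_i$, and $b\asymp\sigma_i(\tau)$.

It remains to bound $L_V^{-1}1_\omega$ from below on $\partial B_i$. Remove from $\Omega$ small closed discs around the points $x_i$, $i\in I$, that do not cover $\omega$. In the remaining connected domain, $V\le C_\omega V_*$. Hence $L_V^{-1}1_\omega$ dominates the Dirichlet solution in that domain with potential $C_\omega V_*$ and right-hand side $1_\omega$. This fixed function is continuous and strictly positive by the weak Harnack inequality.
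\end{proof}

\subsection{The error of the regularization}

\begin{proposition}\label{prop:reg}
Let $0\le a\le a_0$, $\bu\in U_a$ and $y=S(\bu)$. Then
\begin{gather}
\norm{y-y^T}_{p'}\le C\eta(a,T),\qquad\norm{y-y^T}_2\le C\big(e^{-T}+\eta(a,T)\big),\label{regstate}\\
\Lip_{U_a}(J-J^T)\le CT\eta(a,T).\label{reglip}
\end{gather}
If $\max_iu_i=4\pi(1-a)$ and $\omega\subset\Omega$ is open and nonempty, then
\begin{equation}\label{reglow}
\int_\omega(y^T-y)\,dx\ge c_\omega\,\eta(a,T)\qquad\text{for }T\ge T_\omega.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{GT}, the difference quotients in $T$ of $\sum_ju_jG_j^T$ are bounded and converge almost everywhere to $\sum_j\frac{u_j}{2\pi}1_{D_j^T}$. Apply Lemma~\ref{lem:max}(ii) to the difference quotients of \eqref{yT}. It shows first that $T\mapsto y^T$ is Lipschitz in $L^\infty(\Omega)$, and then that
\begin{equation}\label{flow}
\frac d{dT}(y^T,\psi)=\sum_j\frac{u_j}{2\pi}\int_{D_j^T}\big(\psi-VL_V^{-1}\psi\big)dx .
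\end{equation}
By Proposition~\ref{prop:profile}, the integral $\int_{D_j^T}V|L_V^{-1}\psi|$ is at most $C\norm\psi_2\,\eta_j(T)\sigma_j(T)$ for $j\in I$, and at most $C\norm\psi_2e^{-\kappa T}$ for $j\notin I$. Moreover,
\[
\int_{D_j^T}|\psi|\,dx\le C\min\{e^{-T}\norm\psi_2,\ e^{-\kappa T}\norm\psi_p\}.
\]
Integrating \eqref{flow} and using $\int_T^\infty\eta_j\sigma_j=\eta_j(T)/2\le\eta(a,T)/2$, we find that $y^T$ converges in $L^2(\Omega)$ with the rates \eqref{regstate}. Proposition~\ref{prop:profile}(i) provides an integrable majorant for $e^{y^T}$. Hence the limit solves \eqref{state} and equals $y$.

For \eqref{reglow}, take $\psi=1_\omega$. The largest mass belongs to an index $i\in I$ with $a_i=a$, and Proposition~\ref{prop:profile}(iii) gives
\[
u_i\int_{D_i^T}VL_V^{-1}1_\omega\,dx\ge c_\omega\,\eta_i(T)\sigma_i(T).
\]
The corresponding terms with $u_j\ge0$ are nonnegative. All remaining terms in \eqref{flow} add up to $O(e^{-\kappa T})$, since $u_j<0$ implies $a_j>1$. Integration and \eqref{absorb} give \eqref{reglow}.

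To prove \eqref{reglip}, note that \eqref{flow} implies
\begin{equation}\label{flowJ}
\partial_TJ^T=\sum_j\frac{u_j}{2\pi}\int_{D_j^T}(y^T-y_d-V\varphi)\,dx .
\end{equation}
We differentiate with respect to $u_k$. Write $z=z_k$ and $\dot\varphi=\partial_k\varphi=L_V^{-1}(z-Vz\varphi)$. The derivative of the integrand is $z-Vz\varphi-V\dot\varphi$. We have $0\le z\le G_k^T\le CT$ and $\norm{Vz}_1\le1$. By the maximum principle,
\[
\norm{\dot\varphi}_\infty\le\norm{Kz}_\infty+\norm{z\varphi}_\infty\le CT.
\]
In $B_i$, $i\in I$, we need a better bound. There $|z\varphi|\le C\tau\sigma_i(\tau)\le CT\sigma_i(T)$. On $\partial B_i$ we have $|\dot\varphi|\le K(z+CVz)\le C$, because $Vz$ has mass at most one and is bounded near $\partial B_i$. Since $T\sigma_i(T)\ge1$, the maximum principle in $B_i$ gives $|\dot\varphi|\le CT\sigma_i(T)$. Consequently,
\[
\sup_k|\partial_k\partial_TJ^T|\le CTe^{-\kappa T}+C\sum_{i\in I}T\eta_i(T)\sigma_i(T).
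\]
Integrate along a segment in $U_a$ and from $T$ to $\infty$. Lemma~\ref{lem:elementary}(ii) and \eqref{absorb} yield \eqref{reglip}.
\end{proof}

\section{The standard finite element method}\label{sec:standard}

Let $X_h\subset H_0^1(\Omega)$ be the Lagrange space of any fixed degree. The discrete state $y_h=S_h(\bu)\in X_h$ is the unique solution of
\begin{equation}\label{fem}
(\nabla y_h,\nabla v)+(e^{y_h}-1,v)=(f_0,v)+\sum_ju_jv(x_j)\qquad\text{for all }v\in X_h .
\end{equation}
Let $J_h$ be the cost functional with $S_h$ in place of $S$. We write $K_h$ for the Galerkin approximation of $K$ in $X_h$, and $E_h:=K-K_h$.

\begin{theorem}\label{thm:standard}
Let $0\le a\le a_0$ and $\eta:=\eta(a,|\ln h|)$. For small $h$ and all $\bu\in U_a$,
\begin{gather}
\norm{S(\bu)-S_h(\bu)}_{p'}+|J(\bu)-J_h(\bu)|\le C\eta,\qquad\norm{S(\bu)-S_h(\bu)}_2\le C(h+\eta),\label{stdstate}\\
\Lip_{U_a}(J-J_h)\le C|\ln h|\,\eta.\label{stdlip}
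\end{gather}
For every nonempty open $\omega\subset\Omega$ there are $a_\omega,h_\omega,c_\omega>0$ such that
\begin{equation}\label{stdlow}
\int_\omega\big(S_h(\bu)-S(\bu)\big)dx\ge c_\omega\,\eta
\end{equation}
whenever, in addition, $\max_iu_i=4\pi(1-a)$, $0\le a\le a_\omega$ and $h\le h_\omega$.
\end{theorem}
\begin{proof}
Take $T:=|\ln h|$. By Proposition~\ref{prop:reg}, it suffices to compare the discrete problem with \eqref{yT}. Put
\[
\xi:=y^T-y_h,\qquad V_h:=e^{y_h},\qquad W:=\int_0^1e^{y^T-s\xi}ds,\qquad d_j:=G_j^T-K_h\delta_{x_j}.
\]
Then $V-V_h=W\xi$ and
\begin{equation}\label{erreq}
\xi+K(W\xi)=d:=\sum_ju_jd_j+E_h(g-V_h).
\end{equation}

\emph{Step 1: $\xi$ is bounded.} Proposition~\ref{prop:profile}(i) gives $h\norm V_2\le CT^{-2}$. By Lemmas~\ref{lem:max} and~\ref{lem:linear}, the number $M:=\norm\xi_\infty$ satisfies
\[
M\le C_1+C_1T^{-2}e^M .
\]
For small $h$ this excludes $M=C_1+1$. The same inequality holds for the data $(s\bu,sf_0)$, $0\le s\le1$. Along this path $M$ is continuous, and it vanishes at $s=0$. Therefore $M<C_1+1$, and $W\asymp V_h\asymp V$.

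\emph{Step 2: weighted estimates for $d$.} Write $\sigma:=\sigma(a,T)$ and let $0\le\gamma\le1$. Suppose that $|F|\le V$ outside $B$ and $|F|\le V\sigma_i(\tau)^\gamma$ in each $B_i$. By \eqref{Vprofile} and Lemma~\ref{lem:elementary}(iii),
\[
|F|\le Ch^{-2}\eta\sigma^\gamma(1+T-\tau)^3e^{-(2-2a_0)(T-\tau)}\quad\text{in }B_i.
\]
We integrate this using $p(1-a_0)>1$. Outside $B$ we use Proposition~\ref{prop:profile}(i), \eqref{absorb} and $\sigma\ge1/T$. The result is
\begin{equation}\label{Fnorm}
h^\kappa\norm F_p+h^2\norm F_\infty\le C\sigma^\gamma\eta,\qquad
h^2\norm F_2^2\le h^2\norm F_\infty\norm F_1\le C\sigma^\gamma\eta .
\end{equation}
This applies in particular to $F=V$ with $\gamma=0$. Lemma~\ref{lem:linear} now gives
\begin{gather}
\norm{Fd}_1\le Ch^\kappa\norm F_p+Ch^2\norm F_2(1+\norm V_2)\le C\sigma^{\gamma/2}\eta,\label{Fd}\\
\norm d_2\le Ch,\qquad\norm d_{p'}\le Ch^\kappa+Ch^2\norm V_p\le C\eta/T.\label{dnorm}
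\end{gather}

\emph{Step 3: the state.} By Lemma~\ref{lem:max}(ii) and \eqref{Fd} with $\gamma=0$,
\begin{equation}\label{VL1}
\norm{V-V_h}_1\le C\eta .
\end{equation}
Hence $\norm{\xi-d}_2\le C\eta$. Together with \eqref{dnorm} and \eqref{regstate}, this proves the state estimates in \eqref{stdstate}. The bound for $J-J_h$ follows from H\"older's inequality, since both states are bounded in $L^p(\Omega)$.

Since $W\asymp V$, Lemma~\ref{lem:barrier} applies to $W$ with $P=1/T$ and a fixed $\gamma>0$. So \eqref{Fd} applies to a constant multiple of $WL_W^{-1}1_\omega$, and
\[
|(\xi,1_\omega)|=|(d,1_\omega-WL_W^{-1}1_\omega)|\le C(a+1/T)^{\gamma/2}\eta .
\]
For small $a$ and $h$, this is less than half of the right-hand side of \eqref{reglow}. This proves \eqref{stdlow}.

\emph{Step 4: the gradient.} We have $\partial_jJ_h=\varphi_h(x_j)+\nu u_j$, where the discrete adjoint state satisfies $\varphi_h=K_h\Psi_h$ with $\Psi_h:=y_h-y_d-V_h\varphi_h$. The difference $\zeta:=\varphi-\varphi_h$ solves
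\[
\zeta+K(V_h\zeta)=\tilde d:=KH+E_h\Psi_h,\qquad H:=\xi-(V-V_h)\varphi .
\]
Splitting the Green integral at distance $h$, and using Steps 1--3, we get
\[
\norm{KH}_\infty\le CT\big(\norm H_1+h^2\norm H_\infty\big)\le CT\eta .
\]
Also $\norm{E_h\Psi_h}_\infty\le Ch\norm{\Psi_h}_2\le CT^{-2}(1+\norm\zeta_\infty)$. Lemma~\ref{lem:max}(ii) thus gives $\norm\zeta_\infty\le C$ for small $h$. By \eqref{Fnorm}, $h^\kappa\norm{\Psi_h}_p\le C\eta$, and Lemma~\ref{lem:linear} yields
\[
\norm{\tilde d}_{L^\infty(\Omega_0)}+\norm{\tilde d}_2\le CT\eta .
\]
Split $\tilde d$ into its parts inside and outside $\Omega_0$, and recall that $V_h\le C$ outside $\Omega_0$. The formula $\zeta=\tilde d-L_{V_h}^{-1}(V_h\tilde d)$ then shows that $|\zeta(x_j)|\le CT\eta$. Finally, by \eqref{GT} and \eqref{Fnorm},
\[
|\varphi(x_j)-\langle\delta_j^T,\varphi\rangle|=|(G_j-G_j^T,\,y^T-y_d-V\varphi)|\le Ch^\kappa(1+\norm V_p)\le C\eta .
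\]
Thus $\sup_j|\partial_j(J^T-J_h)|\le CT\eta$ on $U_a$. With \eqref{reglip}, this proves \eqref{stdlip}.
\end{proof}

Analyticity in the mass carries the sharpness of the exponent to masses far from $4\pi$.

\begin{proposition}\label{prop:generic}
Consider a single source and a sequence of meshes with $h\to0$. The set of masses $m\in(4\pi/p,4\pi)$ for which
\[
\norm{S(m)-S_h(m)}_1=o(h^{2-m/2\pi})
\]
has no accumulation point in $(4\pi/p,4\pi]$.
\end{proposition}
\begin{proof}
Take $\alpha_1=0$ and $\beta_1=4\pi$. In this proof constants may depend on $m$. Write $G=G_1$, $G^T=G_1^T$, $G_h=K_h\delta_{x_1}$ and $T=|\ln h|$. For complex $m$ with $4\pi/p<\operatorname{Re}m<4\pi$, put
\[
\Theta_h:=h^{m/2\pi-2}\big(e^{mG}-e^{mG_h}\big),\qquad c_h(m):=\int_\Omega\Theta_h\,dx.
\]
The difference $e^{mG}-e^{mG^T}$ is supported in $D_1^T$. By Lemma~\ref{lem:linear}, $|e^{mG^T}-e^{mG_h}|\le C|e^{mG^T}d_1|$ and $\norm{d_1}_{p'}\le Ch^\kappa$. Also $\norm{e^{mG^T}}_p\le Ch^{2/p-\operatorname{Re}m/2\pi}$. Hence $\norm{\Theta_h}_1\le C$ locally uniformly in $m$, and $\Theta_h\to0$ in $L^1$ outside each neighborhood of $x_1$. In particular, the $c_h$ form a locally bounded family of holomorphic functions.

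Fix a real $m=4\pi(1-a)$ in this range and take $a_0\ge a$. Write $y=mG+w$ and $y_h=mG_h+w_h$. Since $e^y,e^{y^T}\le Ce^{mG}\in L^s(\Omega)$ for some $s>1$, the function $w$ is continuous and $y^T-mG^T$ is uniformly bounded. By Step~1 above and $\norm{d_1}_\infty\le C$, the $w_h$ are uniformly bounded. They converge to $w$ in $L^1(\Omega)$. Therefore
\[
\widetilde W:=e^{mG_h}\int_0^1e^{w_h+\lambda(w-w_h)}d\lambda\le Ce^{mG},\qquad\widetilde W\to e^y\ \text{ in }L^s(\Omega).
\]
Consequently, $L_{\widetilde W}^{-1}1$ converges uniformly to the continuous positive function $\phi:=L_{e^y}^{-1}1$.

Let $\epsilon_h:=h^{-2a}E_h(g-e^{y_h})$. By \eqref{Fnorm} and Lemma~\ref{lem:linear}, $\epsilon_h$ is bounded in $L^\infty(\Omega_0)$ and tends to zero in $L^2(\Omega)$. Hence $\norm{\widetilde W\epsilon_h}_1\to0$. Subtracting the equations for $w$ and $w_h$ gives
\[
h^{-2a}(w-w_h)=\epsilon_h-L_{\widetilde W}^{-1}\big(e^w\Theta_h+\widetilde W\epsilon_h\big).
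\]
We integrate and use $\norm{G-G_h}_1\le Ch^\kappa$ to obtain
\[
h^{-2a}\int_\Omega(y_h-y)\,dx=e^{w(x_1)}\phi(x_1)\,c_h(m)+o(1).
\]
So $c_h\to0$ on the set in question. If this set accumulated in $(4\pi/p,4\pi)$, Vitali's theorem would give $c_h\to0$ on the whole interval. That contradicts \eqref{stdlow} with $\omega=\Omega$. The same inequality excludes accumulation at $4\pi$.
\end{proof}

\section{An enriched method of uniform second order}\label{sec:enriched}

\subsection{The method}

In this section $X_h$ consists of piecewise linear functions, and
\[
T:=h^{-2},\qquad N:=\lceil h^{-1}\ln^2h\rceil,\qquad t_k:=t_0(T/t_0)^{k/N}\quad(0\le k\le N).
\]
Thus $t_{k+1}-t_k=\vartheta t_k$ with $\vartheta\le Ch/|\ln h|$. For $i\in I$, let $\mathcal R_i$ be the space of continuous functions of $t=\ln(1/|x-x_i|)$ that vanish for $t\le t_0$, are affine on each $[t_k,t_{k+1}]$, and are constant for $t\ge T$. Set
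\[
X_h^*:=X_h+\sum_{i\in I}\mathcal R_i .
\]
With $\Phi_j^T$ and $g_j$ from \eqref{Phi}, define $S_h^*(\bu):=y_h:=\sum_ju_j\Phi_j^T+w_h$, where $w_h\in X_h^*$ solves
\begin{equation}\label{efem}
(\nabla w_h,\nabla v)+(e^{y_h}-1,v)=\Big(f_0+\sum_ju_jg_j,\,v\Big)\qquad\text{for all }v\in X_h^*.
\end{equation}
This is a Galerkin method for \eqref{yT}. It is the Euler equation of a strictly convex coercive functional, so $y_h$ exists, is unique, and depends smoothly on $\bu$. Let $J_h^*$ be the corresponding cost functional.

\begin{theorem}\label{thm:enriched}
For small $h$,
\[
\sup_{\bu\in U_0}\norm{S(\bu)-S_h^*(\bu)}_2+\Lip_{U_0}(J-J_h^*)\le Ch^2 .
\]
\end{theorem}

The proof occupies the rest of this section. We repeatedly use Leray's logarithmic Hardy inequality, which together with Proposition~\ref{prop:profile}(i) gives
\begin{equation}\label{hardy}
\sum_{i\in I}\int_{B_i}\frac{v^2}{r^2t^2}\,dx+\int_\Omega Vv^2dx\le C\norm{\nabla v}_2^2\qquad(v\in H_0^1(\Omega)).
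\end{equation}

\subsection{The singular parts are radial}

For $m=1,2$, let $\norm F_{(m)}$ be the infimum of all $M$ for which there is a decomposition $F=F_0+\sum_{i\in I}r^{-2}k_i(t)1_{B_i}$ with
\begin{equation}\label{class}
\norm{F_0}_2\le M,\qquad\int_{t_0}^\infty|k_i|\,dt\le M,\qquad|k_i|\le M\tau^{-m}e^{-2(t-\tau)} .
\end{equation}
Clearly $\norm F_{(1)}\le\norm F_{(2)}\le\norm F_2$.

\begin{lemma}\label{lem:radial}
For all $j$ and all $F$ with $\norm F_{(1)}<\infty$,
\[
\norm V_{(2)}+\norm{V\varphi}_{(2)}+\norm{Vz_j}_{(1)}+\norm{V\varphi z_j}_{(1)}\le C,\qquad\norm{VL_V^{-1}F}_{(1)}\le C\norm F_{(1)} .
\]
\end{lemma}
\begin{proof}
Write $\operatorname{osc}v$ for the oscillation of $v$ on the circle of radius $r$ about $x_i$. Any two points of this circle are exchanged by the reflection $\mathsf s$ in some line through $x_i$.

Suppose that $v$ is odd under $\mathsf s$, that $|v|\le C$ on $\partial(2B_i)$, and that $L_Wv=\psi$ in $2B_i$ with $W\ge0$. Apply the maximum principle in a half disc. Its Green function is bounded by that of the half plane, and hence by $\frac1{2\pi}\ln(1+2r/|x-x'|)$. As a function of $x'\in2B_i$, this bound has $L^{p'}$-norm at most $Cr$ and $L^2$-norm at most $Cr\sqrt t$. The boundary values contribute at most $Cr$ in $B_i$. Therefore
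\begin{equation}\label{odd}
|v|\le Cr\big(1+\min\{\norm\psi_{L^p(2B_i)},\ \sqrt t\,\norm\psi_{L^2(2B_i)}\}\big)\quad\text{in }B_i .
\end{equation}
For $v=y^T-y^T\circ\mathsf s$, the radial source cancels and $\psi=g-g\circ\mathsf s$. Thus $\operatorname{osc}y^T\le Cr$ and $\operatorname{osc}V\le Cr^{-1}t^{-2}$.

Next let $\phi$ be either $z_j$ or $L_V^{-1}F$ with $\norm F_{(1)}\le1$. Lemma~\ref{lem:max}(i) gives $\norm{V\phi}_1\le C$, $|\phi|\le C\tau$ in $2B_i$, and $\norm\phi_q\le C_q$ for all $q<\infty$. For the radial part of $F$ we use here that $\int\min\{t,s\}|k_i(s)|ds\le C\tau$.

The function $v=\phi-\phi\circ\mathsf s$ solves an equation with potential $V$ in $2B_i$. Radial sources cancel again, and the remaining right-hand side is
\[
F_0-F_0\circ\mathsf s-(V-V\circ\mathsf s)\,\phi\circ\mathsf s ,
\]
where $F_0=0$ if $\phi=z_j$. It is bounded in $L^2(2B_i)$ because $(rt)^{-1}\in L^2(2B_i)$. By \eqref{odd}, $\operatorname{osc}\phi\le Cr\sqrt t$, and hence $\operatorname{osc}(V\phi)\le C(rt)^{-1}$. This applies to $\varphi$ as well. For the triple product,
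\[
\operatorname{osc}(V\varphi z_j)\le C(rt)^{-1}+Cr\sqrt t\,Vz_j,\qquad
\int_{B_i}r^2t\,(Vz_j)^2dx\le C\norm{Vz_j}_1\le C .
\]

Each function in the statement thus differs from its circular mean by a function bounded in $L^2(B_i)$. Each is bounded in $L^1(\Omega)$ and, by Proposition~\ref{prop:profile}(i), in $L^2(\Omega\setminus B)$. Take $r^{-2}k_i$ to be the circular mean. The pointwise bound in \eqref{class} follows from \eqref{Vprofile}, $|\phi|\le C\tau$ and $|\varphi|\le C$.
\end{proof}

\subsection{Approximation and stability}

Let $I_h$ be nodal interpolation in $X_h$. For functions of $t\ge t_0$, let $\Pi$ be piecewise linear interpolation at $t_0,\dots,t_N$, continued by a constant for $t\ge T$.

Let $\norm F_{(m)}\le1$ and $w=KF$. Choose a decomposition \eqref{class} with $M=2$ and define
\[
w_i:=\chi(r)\int_{t_0}^t\int_s^\infty k_i(s')\,ds'\,ds\quad(i\in I),\qquad w_0:=w-\sum_{i\in I}w_i .
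\]
Then $\norm{\Delta w_0}_2\le C$, so $\norm{w_0}_{H^2(\Omega)}\le C$ by the convexity of $\Omega$. Moreover,
\begin{equation}\label{wi}
|w_i''|\le C\tau^{-m}e^{-2(t-\tau)},\qquad\int_{t_0}^\infty|w_i''|\,dt\le C,\qquad w_i'(\infty)=0 .
\end{equation}
We define the interpolation remainder
\[
w^\perp:=w_0-I_hw_0+\sum_{i\in I}(w_i-\Pi w_i),\qquad\text{so that}\quad w-w^\perp\in X_h^* .
\]
The term $w_0-I_hw_0$ is $O(h)$ in $H^1$ and in $L^\infty$. For $t\le T$, the function $w_i-\Pi w_i$ and its derivative are bounded by $C\vartheta^2t^{2-m}$ and $C\vartheta t^{1-m}$. For $t>T$, they are bounded by $CT^{-m}$ and $CT^{-m}e^{-2(t-T)}$. Since $\vartheta\le Ch$ and $T=h^{-2}$, we obtain
\begin{align}
m=2:&\qquad\norm{w^\perp}_\infty+\norm{\nabla w^\perp}_2\le Ch,\qquad\norm{\nabla w}_2\le C;\label{int2}\\
m=1:&\qquad\norm{w^\perp}_\infty\le C,\qquad\int_\Omega V|w^\perp|^2dx\le Ch^2 .\label{int1}
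\end{align}

The splitting of $X_h^*$ into its summands is not uniformly stable in $H^1$. The next lemma avoids this difficulty by using angular derivatives.

\begin{lemma}\label{lem:inverse}
Let $v=v_0+\sum_iv_i$ with $v_0\in X_h$ and $v_i\in\mathcal R_i$. Then $\norm v_\infty\le Ch^{-1}\norm{\nabla v}_2$. Moreover, $|\nabla v_0|\le Ch^{-1}\norm{\nabla v}_2$ within distance $h$ of each $x_i$, $i\in I$.
\end{lemma}
\begin{proof}
On a triangle $\triangle\subset2B_i$, the function $\partial_\theta v=\partial_\theta v_0$ is affine, and its gradient has length $|\nabla v_0|$. The inverse inequality gives
\[
\norm{\partial_\theta v}_{L^\infty(\triangle)}\le Ch^{-1}\big(\sup\nolimits_\triangle r\big)\norm{\nabla v}_2 .
\]
If $\sup_\triangle r\le2h$, a second inverse inequality gives the bound for $\nabla v_0$.

The display also gives $|v-\overline v|\le Ch^{-1}\norm{\nabla v}_2$ in $\frac32B_i$. There the trace and Cauchy--Schwarz inequalities yield $|\overline v(t)|\le C\sqrt T\norm{\nabla v}_2=Ch^{-1}\norm{\nabla v}_2$ for $t\le T$. In $D_i^T$, the function $v_i$ is constant and we use the bound for $\nabla v_0$. Every remaining point lies in a triangle on which $v=v_0$, where the usual inverse inequality applies.
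\end{proof}

\begin{lemma}\label{lem:error}
Let $\xi=K\widetilde F-v_h$ with $\norm{\widetilde F}_{(2)}\le C$, $v_h\in X_h^*$ and $\norm{\nabla\xi}_2\le Ch$.
\begin{itemize}
\item[(i)] One has $\norm\xi_\infty\le C$. If $\norm F_{(1)}\le1$ and $w=KF$, then
\begin{equation}\label{super}
|(\nabla\xi,\nabla w^\perp)|+\norm{V\xi w^\perp}_1\le Ch^2 .
\end{equation}
\item[(ii)] Assume in addition that
\begin{equation}\label{galerkin}
(\nabla\xi,\nabla v)+(W\xi,v)=(H,v)\qquad\text{for all }v\in X_h^*,
\end{equation}
where $0\le W\le CV$ and $\int_{B_i}\tau|H|\,dx\le Ch$ for $i\in I$. Then
\begin{equation}\label{quadratic}
\int_\Omega|F|\,\xi^2dx\le Ch^2\norm F_{(1)} .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(i) The first claim follows from \eqref{int2} and Lemma~\ref{lem:inverse}.

Let $t^\sharp$ be the first node with $t^\sharp\ge3|\ln h|$. The disc $\{t\ge t^\sharp\}$ has radius at most $h^3$. On it, the $H^2$-part of $K\widetilde F$ oscillates by at most $Ch^2$, since $H^2\hookrightarrow C^{0,2/3}$. So does the $X_h$-part of $v_h$, by Lemma~\ref{lem:inverse} and $\norm{\nabla v_h}_2\le C$. The radial part of $K\widetilde F$ has interpolation error at most $Ch^2$, and $\Pi$ reproduces the radial part of $v_h$. Hence
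\begin{equation}\label{deep}
|\overline\xi-\Pi\overline\xi|\le Ch^2\qquad(t\ge t^\sharp).
\end{equation}
On each $[t_k,t_{k+1}]$ we have $|\overline\xi-\Pi\overline\xi|\le\int_{t_k}^{t_{k+1}}|\overline\xi'|\,dt$. Since $\int|\overline\xi'|^2dt\le Ch^2$, it follows that
\begin{equation}\label{shallow}
\sup_{t\le t^\sharp}|\overline\xi-\Pi\overline\xi|\le Ch,\qquad
\int_{t_0}^{t^\sharp}|\overline\xi-\Pi\overline\xi|\,\frac{dt}t\le C\vartheta\sqrt{t^\sharp}\,h\le Ch^2 .
\end{equation}
In one dimension, nodal interpolation is an orthogonal projection for the Dirichlet integral. Therefore
\[
\int_{t_0}^\infty\overline\xi'(w_i-\Pi w_i)'dt=\int_{t_0}^\infty(\overline\xi-\Pi\overline\xi)'w_i'\,dt=-\int_{t_0}^\infty(\overline\xi-\Pi\overline\xi)\,w_i''\,dt .
\]
This is $O(h^2)$ by \eqref{wi}, \eqref{deep} and \eqref{shallow}. The contribution of $w_0-I_hw_0$ is $O(h^2)$ by the Cauchy--Schwarz inequality. The second term of \eqref{super} is bounded by means of \eqref{hardy} and \eqref{int1}.

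(ii) We first show that $|\overline\xi|\le Ch$ in $B_i$. Put $Q:=r^2\overline W$ and $\hat\xi:=\Pi\overline\xi$. Testing \eqref{galerkin} with $v\in\mathcal R_i$ gives
\begin{equation}\label{oneD}
\int_{t_0}^\infty(\hat\xi'v'+Q\hat\xi v)\,dt=\int_{t_0}^\infty\varrho\,v\,dt,\qquad
\varrho:=r^2\overline H+Q(\hat\xi-\overline\xi)-r^2\,\overline{W(\xi-\overline\xi)} .
\end{equation}
We claim that $\int\tau|\varrho|\,dt\le Ch$. The first term of $\varrho$ is covered by the assumption. The second contributes at most $Ch^2\ln T$, by \eqref{Vprofile}, \eqref{deep} and \eqref{shallow}. The third contributes at most $C\iint t^{-1}|\xi-\overline\xi|\,d\theta\,dt\le C\norm{\nabla\xi}_2$, by Wirtinger's inequality.

Since $Q\,(t_{k+1}-t_k)^2\le C\vartheta^2$ on $[t_k,t_{k+1}]$, the form in \eqref{oneD} has nonpositive off-diagonal entries in the nodal basis for small $h$. It is positive definite on $\mathcal R_i$, so the discrete comparison principle holds. Let $b\in\mathcal R_i$ solve $\int b'v'\,dt=\int|\varrho|v\,dt$ for all $v\in\mathcal R_i$. Its nodal values are $b(t_k)=\int(\min\{t,t_k\}-t_0)|\varrho|\,dt$, so $0\le b\le Ch$. Comparison and the trace inequality give
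\[
|\hat\xi|\le|\overline\xi(t_0)|+b\le Ch .
\]
By \eqref{deep} and \eqref{shallow}, $|\overline\xi|\le Ch$.

For a decomposition \eqref{class}, the integral in \eqref{quadratic} is at most
\[
\norm{F_0}_2\norm\xi_4^2+\sum_{i\in I}\Big(2\pi\int|k_i|\,\overline\xi^{\,2}dt+\sup|k_i|\iint(\xi-\overline\xi)^2d\theta\,dt\Big)\le CMh^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:enriched}}

By Proposition~\ref{prop:reg} with $a=0$, the regularization contributes $O(h^4)$ to the error of the state and $O(h^2)$ to the Lipschitz constant. It remains to compare \eqref{efem} with \eqref{yT}. Put $\xi:=y^T-y_h$ and $V_h:=e^{y_h}$, and let
\[
\mathfrak b(v,w):=(\nabla v,\nabla w)+(Vv,w),\qquad\mathfrak b_h(v,w):=(\nabla v,\nabla w)+(V_hv,w).
\]
The error equation is
\begin{equation}\label{eorth}
(\nabla\xi,\nabla v)+(V-V_h,v)=0\qquad\text{for all }v\in X_h^* .
\end{equation}

\emph{Step 1: energy estimate.} The function $w:=y^T-\sum_ju_j\Phi_j^T$ equals $K(g+\sum_ju_jg_j-V)$. By Lemma~\ref{lem:radial}, it satisfies \eqref{int2}. Test \eqref{eorth} with $v:=\xi-w^\perp\in X_h^*$. Since $(e^{y^T-w^\perp}-V_h)v\ge0$, inequality \eqref{hardy} gives
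\[
\norm{\nabla v}_2^2\le|(\nabla w^\perp,\nabla v)|+C\norm{Vw^\perp v}_1\le Ch\norm{\nabla v}_2 .
\]
Hence $\norm{\nabla\xi}_2\le Ch$, and $\norm\xi_\infty\le C$ by Lemma~\ref{lem:error}(i). It follows that $V-V_h=W\xi$ with $W\asymp V_h\asymp V$. So all of Lemma~\ref{lem:error} applies to $\xi$, with $H=0$.

\emph{Step 2: duality.} Put $\mathcal N:=V\xi-(V-V_h)$. Then $|\mathcal N|\le CV\xi^2$, and $\mathfrak b(\xi,v)=(\mathcal N,v)$ for $v\in X_h^*$. Let $\norm F_{(1)}\le1$ and $\phi:=L_V^{-1}F=K(F-V\phi)$. By Lemma~\ref{lem:radial}, $\norm{V\phi}_{(1)}\le C$. We have
\[
(F,\xi)=\mathfrak b(\xi,\phi^\perp)+(\mathcal N,\phi)-(\mathcal N,\phi^\perp).
\]
The first term is $O(h^2)$ by \eqref{super}, the second by \eqref{quadratic}, and the third by \eqref{int1} and \eqref{hardy}. Thus
\begin{equation}\label{dual}
|(F,\xi)|\le Ch^2\norm F_{(1)},\qquad\text{and in particular}\quad\norm\xi_2\le Ch^2 .
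\end{equation}

\emph{Step 3: the adjoint state.} Let $\varphi_h\in X_h^*$ solve $\mathfrak b_h(\varphi_h,v)=(y_h-y_d,v)$ for all $v\in X_h^*$. Then $\zeta:=\varphi-\varphi_h$ satisfies
\[
\mathfrak b_h(\zeta,v)=(H,v)\quad\text{for all }v\in X_h^*,\qquad H:=\xi-(V-V_h)\varphi .
\]
By \eqref{hardy}, $\mathfrak b_h$ is uniformly bounded on $H_0^1(\Omega)$ and $|(H,v)|\le Ch\norm{\nabla v}_2$. By Lemma~\ref{lem:radial}, $\varphi=K(y^T-y_d-V\varphi)$ satisfies \eqref{int2}. Testing with $\zeta-\varphi^\perp$ gives $\norm{\nabla\zeta}_2\le Ch$.

Proposition~\ref{prop:profile} and $\eta_i\sigma_i\le Ct^{-3}$ yield $\tau V|\varphi|\le C(rt)^{-2}$ in $B_i$. By \eqref{hardy}, $\int_{B_i}\tau|H|\,dx\le Ch$. So all of Lemma~\ref{lem:error} applies to $\zeta$. In particular, $\norm{\varphi_h}_\infty\le C$.

\emph{Step 4: the gradient.} Fix $j$ and write $z=z_j$. We have $z-\Phi_j^T=K(g_j-Vz)$ and $\norm{g_j-Vz}_{(1)}\le C$. Let $z^\perp$ be the interpolation remainder of $z-\Phi_j^T$, and put $\tilde z:=z-z^\perp$.

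The derivative $z_h:=\partial_jy_h$ satisfies $\mathfrak b_h(z_h,v)=\langle\delta_j^T,v\rangle$ for $v\in X_h^*$, and $z_h-\tilde z\in X_h^*$. Therefore
\begin{align*}
\partial_jJ_h^*-\nu u_j&=(y_h-y_d,\tilde z)+\langle\delta_j^T,\varphi_h\rangle-\mathfrak b_h(\varphi_h,\tilde z),\\
\partial_jJ^T-\nu u_j&=(y^T-y_d,\tilde z)+\langle\delta_j^T,\varphi\rangle-\mathfrak b(\varphi,\tilde z).
\end{align*}
Subtracting and using $\langle\delta_j^T,\zeta\rangle=\mathfrak b(\zeta,z)$, we find
\[
\partial_j(J^T-J_h^*)=\mathfrak b(\zeta,z^\perp)+(\xi,\tilde z)-((V-V_h)\varphi_h,\tilde z).
\]
The first term is $O(h^2)$ by \eqref{super}. The second is $O(h^2)$ by \eqref{dual} and $\norm{\tilde z}_2\le C$. For the third, we have pointwise
\[
|(V-V_h)\varphi_h\tilde z-V\varphi z\,\xi|\le CVz(\xi^2+\zeta^2)+CV|\xi z^\perp| .
\]
The integral of the right-hand side is $O(h^2)$ by \eqref{quadratic} and \eqref{super}. Finally, $|(V\varphi z,\xi)|\le Ch^2$ by \eqref{dual} and Lemma~\ref{lem:radial}. Hence $\sup_j|\partial_j(J^T-J_h^*)|\le Ch^2$ on the convex set $U_0$. This completes the proof. \qed

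\section{Optimal control problem \eqref{P}}\label{sec:control}

\subsection{Error estimates for optimal controls}

The set $U_{ad}$ is compact in $\ell^1$. By \eqref{gradT} and $\norm\varphi_\infty\le C$, the functionals $J^T$ are uniformly Lipschitz on $U_0$, and so is their limit $J$. Hence the continuous and the discrete problems have minimizers.

We consider a local minimizer $\bar\bu$ with quadratic growth. This means that, for some $\lambda,R>0$,
\begin{equation}\label{growth}
J(\bu)\ge J(\bar\bu)+\lambda\norm{\bu-\bar\bu}_{\ell^2}^2\qquad\text{on }\mathcal U:=\{\bu\in U_{ad}\mid\norm{\bu-\bar\bu}_{\ell^1}\le R\}.
\end{equation}
To obtain finite-dimensional problems, choose $n$ with $\sum_{i>n}(|\alpha_i|+|\beta_i|)\le h^4$ and write $\bu^{(n)}:=(u_1,\dots,u_n,0,\dots)$. Define
\[
\Lambda(\epsilon):=\epsilon+\sum_i\min\{\epsilon,\beta_i-\alpha_i\}.
\]
Then $\Lambda(\epsilon)\to0$ as $\epsilon\to0$. For finitely many sources, $\Lambda(\epsilon)\le C\epsilon$. If $\beta_i-\alpha_i$ decays geometrically, then $\Lambda(\epsilon)=O(\epsilon|\ln\epsilon|)$.

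\begin{theorem}\label{thm:control}
Assume \eqref{growth} and put $a:=\min\{a_0,\,1-\sup_i\bar u_i/4\pi\}$. Let $\bar\bu_h$ and $\bar\bu_h^*$ minimize $J_h(\bu^{(n)})$ and $J_h^*(\bu^{(n)})$, respectively, over $\mathcal U$. For $h$ below a threshold depending on $\bar\bu$, $\lambda$, $R$ and $\nu$, they are local minimizers of these functionals on $U_{ad}$, and
\[
\norm{\bar\bu-\bar\bu_h}_{\ell^1}\le C\Lambda\big(|\ln h|\,\eta(a,|\ln h|)\big),\qquad
\norm{\bar\bu-\bar\bu_h^*}_{\ell^1}\le C\Lambda(h^2).
\]
Here $C$ also depends on $\lambda$ and $\nu$.
\end{theorem}
\begin{proof}
Put $\bm v:=\bar\bu_h-\bar\bu$. Let $\epsilon\ge h^2$ bound the Lipschitz constant of $J-J_h$ on a set containing $\bar\bu^{(n)}$ and $\bar\bu_h^{(n)}$. By \eqref{growth}, the Lipschitz continuity of $J$ and the minimality of $\bar\bu_h$,
\begin{equation}\label{basic}
\lambda\norm{\bm v}_{\ell^2}^2\le(J-J_h)(\bar\bu_h^{(n)})-(J-J_h)(\bar\bu^{(n)})+Ch^4\le\epsilon\norm{\bm v}_{\ell^1}+C\epsilon^2 .
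\end{equation}
Let $A:=\{i\mid|v_i|\le2\epsilon/\lambda\}$. The left-hand side is at least $2\epsilon\sum_{i\notin A}|v_i|$. Hence
\[
\norm{\bm v}_{\ell^1}\le2\sum_{i\in A}|v_i|+C\epsilon\le C\Lambda(\epsilon).
\]
The same argument applies to $J_h^*$ with $\epsilon=Ch^2$, by Theorem~\ref{thm:enriched}.

For the standard method let $T=|\ln h|$. Estimate \eqref{stdlip} on $U_0$ allows $\epsilon=C/T$, which settles the case $a=0$. If $a>0$, it shows that $\bar\bu_h\in U_{a/2}$ for small $h$. We may then take for $\epsilon$ a positive power of $h$, and \eqref{basic} gives $\sup_i|v_i|\le C\sqrt\epsilon\le1/T$. Thus $\bar\bu_h\in U_{a-1/T}$. Since $\eta(a-1/T,T)\le e^2\eta(a,T)$, we may finally take $\epsilon=CT\eta(a,T)$.

For small $h$, both discrete minimizers have distance less than $R$ from $\bar\bu$. They are therefore local minimizers on $U_{ad}$.
\end{proof}

\subsection{The logarithmic barrier for controls}

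\begin{theorem}\label{thm:example}
Consider one source, $U_{ad}=[0,4\pi]$, $y_d=S(4\pi)+1$ and $\nu\in[0,1]$. Then $J$ is strongly convex, uniformly in $\nu$. Let $u_\nu$ be its minimizer, and let $u_{\nu,h}$ and $u_{\nu,h}^*$ be any global minimizers of $J_h$ and $J_h^*$ on $U_{ad}$. For small $h$,
\[
\frac c{|\ln h|}\le\sup_{0\le\nu\le1}|u_\nu-u_{\nu,h}|\le\frac C{|\ln h|},\qquad
\sup_{0\le\nu\le1}|u_\nu-u_{\nu,h}^*|\le Ch^2 .
\]
\end{theorem}
\begin{proof}
Write $u=4\pi(1-a)$, and let $J_0$ and $J_0^T$ be the functionals with $\nu=0$.

\emph{Step 1: strong convexity.} With $z=z_1$, we have $\frac{d^2}{du^2}J_0^T=\int_\Omega(1-V\varphi)z^2dx$. Since $S$ is nondecreasing, $y_d-y^T\ge1-|S(u)-y^T|$. By Propositions~\ref{prop:profile} and~\ref{prop:reg}, as $T\to\infty$ we have $-\varphi\ge c\,\sigma_1(\tau)$ in $B_1$ and $-\varphi\ge-o(1)$ elsewhere.

Let $a$ range over a compact subset of $(0,1]$. There is a constant $M\ge t_0$, independent of this subset, such that for large $T$ and $M/a\le t<T$,
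\[
2\pi\overline z'(t)=1-\int_{\{r<e^{-t}\}}Vz\,dx\ge1-C\int_{at}^\infty\frac{s\,ds}{\sinh^2s}-\frac CT\ge\frac12 .
\]
On $[2M/a,3M/a]$ we thus have $\overline z\ge c/a$, $r^2V\ge ca^2$ and $\sigma_1\ge a$. This interval has length $M/a$. Hence $\frac{d^2}{du^2}J_0^T\ge c-o(1)$, with $c$ independent of the compact subset. Letting $T\to\infty$ and using continuity at $4\pi$, we conclude that $J_0$ is strongly convex on $[0,4\pi]$. The upper bounds now follow from \eqref{basic}, with $\epsilon=C/|\ln h|$ and $\epsilon=Ch^2$.

\emph{Step 2: location of $u_\nu$.} By \eqref{gradT} and Proposition~\ref{prop:profile}(ii), $|\frac d{du}J_0^T|\le C(a+1/T)$. Also $J_0$ is minimal at $4\pi$. Therefore
\[
0\le J_0(u)-J_0(4\pi)\le C(4\pi-u)^2 .
\]
Comparing $u_\nu$ with the control $4\pi-s\nu$ gives $\frac\nu2u_\nu^2\le Cs^2\nu^2+\frac\nu2(4\pi-s\nu)^2$. For a small fixed $s>0$, this yields $4\pi-u_\nu\ge c_1\nu$.

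\emph{Step 3: the lower bound.} Let $T=|\ln h|$ and $\mathcal E:=\sup_\nu|u_\nu-u_{\nu,h}|$. We may assume that $\mathcal E\le1/T$. Put
\[
\mathcal D(\nu):=\min_{U_{ad}}J-\min_{U_{ad}}J_h .
\]
Both minima are concave Lipschitz functions of $\nu$, with derivatives $u_\nu^2/2$ and $u_{\nu,h}^2/2$ almost everywhere. So $|\mathcal D'|\le4\pi\mathcal E$.

With $w:=S_h(4\pi)-S(4\pi)$, Theorem~\ref{thm:standard} gives
\[
\mathcal D(0)\ge\frac12\norm1_2^2-\frac12\norm{w-1}_2^2=\int_\Omega w\,dx-\frac12\norm w_2^2\ge c_2T^{-2}.
\]
Take $\nu_1:=(4\pi A+1)/(c_1T)$ with a large constant $A$. By Step~2 and $\mathcal E\le1/T$, we have $u_{\nu_1,h}\in U_{A/T}$. For small $h$, \eqref{stdstate} gives
\[
\mathcal D(\nu_1)\le(J-J_h)(u_{\nu_1,h})\le\frac C{T^2}\,\frac{A^2}{\sinh^2A}\le\frac{c_2}{2T^2},
\]
once $A$ is fixed large enough. Hence $c_2/(2T^2)\le4\pi\nu_1\mathcal E$, that is, $\mathcal E\ge c/T$.
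\end{proof}

\section{Conclusions}

Under (A1)--(A3), the error of standard finite elements for \eqref{state} obeys the bound \eqref{law}, and this bound is attained near and at the critical mass. Raising the polynomial degree does not remove the logarithmic barrier. A radial enrichment of asymptotically negligible dimension does remove it, and gives order $h^2$ on the whole admissible set.

The estimates for controls assume quadratic growth, which we verified only for the family in Theorem~\ref{thm:example}. We have not analyzed quadrature errors or the conditioning of the enriched system. Nonconvex domains and sources that accumulate at the boundary are not covered.

\appendix
\section{Some estimates for the radial profiles}

\begin{lemma}\label{lem:elementary}
Let $a\ge0$, $1\le t\le T$ and $0\le\gamma\le1$.
\begin{itemize}
\item[(i)] One has $\sigma'=-\eta$, $\eta'=-2\sigma\eta$, $\eta\le t^{-2}$ and $\max\{a,1/t\}\le\sigma\le a+1/t$. The function $t\sigma$ is nondecreasing in $t$, the function $t^2\eta$ is nonincreasing in $t$, and $-2t\le\partial_a\ln\eta\le0$.
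\item[(ii)] $\int_T^\infty\eta\sigma\,dt=\frac12\eta(a,T)$ and $\int_T^\infty t\eta\sigma\,dt\le T\eta(a,T)$.
\item[(iii)] For $a'\ge a$,
\[
(\eta\sigma^\gamma)(a',t)\le C(\eta\sigma^\gamma)(a,t)\le C(1+T-t)^3e^{2a(T-t)}(\eta\sigma^\gamma)(a,T).
\]
In particular, $\eta\sigma^\gamma\le Ct^{-2-\gamma}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows by differentiation, from $\max\{1,s\}\le s\coth s\le1+s$, and from the monotonicity of $s\coth s$ and $s/\sinh s$.

For (ii), use $\eta\sigma=-\eta'/2$, integrate by parts, and note that $\int_T^\infty\eta\,dt\le T\eta(a,T)$ by (i).

For (iii), we have $\eta\sigma^\gamma\asymp t^{-2-\gamma}(1+at)^{2+\gamma}e^{-2at}$, which gives the first inequality. Since $e^{-s}\sinh(s)/s$ decreases, $\eta(a,t)\le(T/t)^2e^{2a(T-t)}\eta(a,T)$. Finally, $\sigma(a,t)\le(T/t)\sigma(a,T)$ and $T/t\le1+T-t$.
\end{proof}

\section{Finite element estimates for Poisson's equation}

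Let $R_h$ be the Ritz projection onto $X_h$. We use two published results.
\begin{itemize}
\item For linear elements on a convex polygon, $\norm{v-R_hv}_p\le Ch^2\norm v_{W^{2,p}(\Omega)}$ for $v\in W^{2,p}(\Omega)\cap H_0^1(\Omega)$ and $2\le p<\infty$ \cite{RS}.
\item For $\Omega_0\Subset\Omega_1\Subset\Omega$ and small $h$, the interior estimate of \cite{SW} reads
\begin{equation}\label{interior}
\norm{v-R_hv}_{L^\infty(\Omega_0)}\le C\Big(l_h\inf_{v_h\in X_h}\norm{v-v_h}_{L^\infty(\Omega_1)}+\norm{v-R_hv}_2\Big),
\end{equation}
where $l_h=|\ln h|$ for linear elements and $l_h=1$ for higher degrees.
\end{itemize}

\begin{lemma}\label{lem:linear}
Let $T=|\ln h|$ and $d_j=G_j^T-K_h\delta_{x_j}$. Then
\begin{gather}
\norm{E_hF}_2+h\norm{E_hF}_\infty\le Ch^2\norm F_2,\qquad\norm{E_hF}_{L^\infty(\Omega_0)}\le Ch^\kappa\norm F_p,\label{lin}\\
\norm{d_j}_\infty\le C,\qquad\norm{d_j}_2\le Ch,\qquad\norm{d_j}_{p'}\le Ch^\kappa .\notag
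\end{gather}
\end{lemma}
\begin{proof}
The first estimate follows from $H^2$-regularity, the Aubin--Nitsche argument and an inverse inequality.

Let $w=KF$ with $F\in L^p(\Omega)$, so that $w\in W^{2,p}_{\mathrm{loc}}(\Omega)$. For degree at least two, the second estimate follows from \eqref{interior}. For linear elements, take $\chi_0\in C_c^\infty(\Omega)$ equal to $1$ on $\Omega_1$. The Ritz error of $\chi_0w$ is at most $Ch^2\norm F_p$ in $L^p$ by \cite{RS}. By interpolation and an inverse inequality, it is at most $Ch^\kappa\norm F_p$ in $L^\infty$. The function $(1-\chi_0)w$ vanishes on $\Omega_1$, so \eqref{interior} bounds its Ritz error on $\Omega_0$ by $Ch^2\norm F_2$.

Next,
\[
(d_j,F)=(G_j^T-G_j,F)+(E_hF)(x_j),
\]
and $\norm{G_j^T-G_j}_s\le C_sh^{2/s}$ by \eqref{GT}. Duality and \eqref{lin} give the bounds in $L^2$ and $L^{p'}$. Finally, the oscillation of $G_j^T$ on each triangle is bounded. The inverse inequality therefore gives $\norm{d_j}_\infty\le C+Ch^{-1}\norm{d_j}_2\le C$.
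\end{proof}

\end{document}
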